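# Comparison of duals in multiobjective fractional programming without strict feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boţ, Chares and Wanka considered four conjugate duals of the Dinkelbach parametrization of a multiobjective fractional problem. They proved that, under a Slater-type condition, the four image sets have the same maximal elements.

We drop the strict inequalities in that condition and keep only a feasible point in the relative interiors of the domains of the numerators. We describe three of the four maximal sets in primal terms, and all four if the numerators are real-valued or the constraints are analytic. The description becomes explicit when the implicit equalities among the constraints are differentiable and satisfy a boundedness condition, which is automatic if they are analytic or the feasible set is bounded. Two of the duals then retain exactly those properly minimal values which stay properly minimal after the implicit equalities are linearized. In this setting we obtain, for each single problem and parameter, a necessary and sufficient condition for the four sets to coincide. It contains the earlier theorem. For polynomial constraints we also find the worst-case growth of the multipliers needed to approximate the lost values.

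## 1 Introduction

Dinkelbach's approach ([9]) attaches to a multiobjective fractional problem a family of convex problems $(P_\mu)$, $\mu\in\mathbb R^m_+$. Boţ, Chares and Wanka compared in [4] four duals of $(P_\mu)$: their own from [3], a Fenchel dual, a Fenchel–Lagrange dual, and the dual of Ohlendorf and Tammer ([15]). Their main theorem says that the four image sets have the same maximal elements under a condition $(CQ)$, which requires all non-affine constraints to be strictly satisfiable.

Our aim is to determine these sets when strict feasibility fails. Let $\mathcal A$ be the feasible set, and let $\widetilde{\mathcal A}$ arise by linearizing the implicit equalities among the constraints. Write $E(S)$ for the set of properly minimal points of the closed upper image of $S$. Assume that the relative interior part of $(CQ)$ holds, and that the implicit equalities are differentiable and satisfy the boundedness condition $(B)$ of Section 2. Our main result, Theorem 3.4, states that
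$$\operatorname{vmax}D_\mu=\operatorname{vmax}D_{FL}=E(\mathcal A)\cap E(\widetilde{\mathcal A})\subseteq\operatorname{vmax}D_F\subseteq\operatorname{vmax}D_O=E(\mathcal A).$$
Thus the four sets coincide exactly when $E(\mathcal A)\subseteq E(\widetilde{\mathcal A})$. Under $(CQ)$ all our assumptions hold and $\widetilde{\mathcal A}=\mathcal A$, which gives the theorem of [4]. Examples show that none of the three assumptions can be omitted.

Comparisons of this kind were made in [7] and [6], building on Jahn's work [12]. The equality of the first two sets above is known from [7]. As far as we know, the coincidence of all four has been derived only from conditions ensuring strong duality for every scalarization, such as $(CQ)$ or the epigraph conditions of [5]. Related qualifications for vector problems are studied in [8] and [18]. Our criterion also covers problems in which scalar strong duality fails for almost every weight, and the formula identifies the sets when they differ.

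Several tools have scalar precedents. Implicit equalities are central in [1] and [21]; see also [13] for differentiable systems and [14] for the constancy of gradients on solution sets. For one objective with attained minimum, linearizing them amounts to the Kuhn–Tucker theorem. Lemma 3.3 belongs to the family of zero gap theorems for bounded feasible sets ([10], [11]) and for faithfully convex or weakly analytic functions ([17], [19]). Lemma 3.5 follows the reduction used by Wang and Pang ([20]) for quadratic systems; Hölder estimates for higher degrees are given in [2].

Section 2 introduces the primal problem and the hypotheses. In Section 3 we recall the duals, compare their image sets and their maximal elements, and finally treat polynomial constraints.

## 2 Preliminaries

Vectors are ordered componentwise, $\lambda>0$ means $\lambda\in\operatorname{int}\mathbb R^m_+$, and $e=(1,\dots,1)^T$. We write $\chi_S$ for the indicator function of $S$, $\varphi^*$ for the conjugate of $\varphi$, and $\varphi_S^*=(\varphi+\chi_S)^*$. The set of maximal elements of $D\subseteq\mathbb R^m$ is $\operatorname{vmax}D$. Note that $\operatorname{vmax}D=\operatorname{vmax}(D-\mathbb R^m_+)$.

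The primal problem is
$$(P)\qquad \operatorname*{v-min}_{x\in\mathcal A}\Big(\frac{f_1(x)}{h_1(x)},\dots,\frac{f_m(x)}{h_m(x)}\Big)^T,\qquad \mathcal A=\{x\in\mathbb R^n: g_j(x)\le0,\ j=1,\dots,k\}.$$
As in [4], the $f_i$ are proper and convex, the $g_j$ are real-valued and convex, and the $h_i$ are real-valued, concave and positive on $\mathcal A$. For $\mu\in\mathbb R^m_+$ the parametrized problem is
$$(P_\mu)\qquad \operatorname*{v-min}_{x\in\mathcal A}\Phi(x),\qquad \Phi_i=f_i-\mu_ih_i.$$
We mostly suppress $\mu$ in the notation. Put $C=\bigcap_i\operatorname{dom}f_i$ and $X=\mathcal A\cap C$. The hypothesis used in [4] is the following.

**Condition $(CQ)$.** There is $x'\in\mathcal A\cap\bigcap_i\operatorname{ri}(\operatorname{dom}f_i)$ with $g_j(x')<0$ for every non-affine $g_j$.

Except in Example 3.3(c), we assume throughout only its first half.

**Condition $(RI)$.** $\mathcal A\cap\bigcap_i\operatorname{ri}(\operatorname{dom}f_i)\ne\emptyset$.

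For real-valued numerators this just says $\mathcal A\neq\emptyset$.

**Definition 2.1.** The constraint $g_j$ is an *implicit equality* if it vanishes on $X$. The set of these indices is denoted by $J$.

Fix $x^0\in\operatorname{ri}X$. By $(RI)$ and [16, Theorem 6.5, Corollary 6.5.2], we have $x^0\in\operatorname{ri}C=\bigcap_i\operatorname{ri}(\operatorname{dom}f_i)$. A convex function which is non-positive on $X$ and zero at $x^0$ vanishes on $X$. Hence $g_j(x^0)<0$ for $j\notin J$.

**Definition 2.2.** Let $\mathcal L$ be the set of families $\ell=(\ell_j)_{j\in J}$ of affine functions with $\ell_j\le g_j$ on $\mathbb R^n$. Let $g^\ell$ be the system obtained from $g$ by replacing $g_j$ with $\ell_j$ for $j\in J$, and put $\mathcal A_\ell=\{x:g^\ell(x)\le0\}\supseteq\mathcal A$. If the implicit equalities are differentiable, we set
$$\ell^0_j(x)=\nabla g_j(x^0)^T(x-x^0),\qquad \widetilde{\mathcal A}=\mathcal A_{\ell^0}.$$

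If $J=\emptyset$, all these sets equal $\mathcal A$. Every system $g^\ell$ satisfies $(CQ)$ at $x^0$.

**Definition 2.3.** For a convex set $S\supseteq\mathcal A$ and $\lambda\in\mathbb R^m_+$ put
$$\omega_S(\lambda)=\inf_{S\cap C}\lambda^T\Phi,\qquad U(S)=\operatorname{cl}\big(\Phi(S\cap C)+\mathbb R^m_+\big).$$
The set of *properly minimal values* over $S$ is
$$E(S)=\{y\in U(S):\lambda^Ty=\omega_S(\lambda)\text{ for some }\lambda>0\}.$$

These values need not be attained. Since $U(S)$ is closed and convex, separation gives
$$U(S)=\{y:\lambda^Ty\ge\omega_S(\lambda)\text{ for all }\lambda\in\mathbb R^m_+\}.\tag{1}$$

Some of our results use a further hypothesis.

**Condition $(B)$.** For $j\in J$, every affine minorant of $g_j$ is bounded on $X$.

**Lemma 2.1.** *Condition $(B)$ holds if $X$ is bounded. It also holds if each implicit equality is affine on a line whenever it is affine on a half-line of it. This includes affine, real-analytic and strictly convex functions.*

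*Proof.* Only the second case needs an argument. Let $j\in J$ and let $b$ be an affine minorant of $g_j$ with $b(x^0)=0$. Then $b=0$ on $X$, so $X$ lies in the closed convex set $Z=\{x:g_j(x)-b(x)\le0\}$, on which $g_j=b$. By hypothesis the recession cone of $Z$ is a subspace. Thus $Z$ is the sum of this subspace and a compact set.

If $a\le g_j$ is affine, then $a-b\le0$ on $Z$. So $a-b$ is constant along the subspace and bounded on $Z$. Hence $a$ is bounded on $X$. ∎

We use three classical results in the following form.

**Theorem 2.1** ([16, Theorems 16.4, 28.2, 21.1]).

(a) *If the relative interiors of the domains of finitely many proper convex functions have a common point, then each affine minorant of their sum is a sum of affine minorants of the summands.*

(b) *Let $F$ be proper and convex and let $G_1,\dots,G_r$ be real-valued and convex. Suppose that some point of $\operatorname{ri}(\operatorname{dom}F)$ satisfies all inequalities $G_l\le0$, strictly for non-affine $G_l$. If $F\ge\alpha\in\mathbb R$ on $\{G\le0\}$, then $F+q^TG\ge\alpha$ on $\mathbb R^n$ for some $q\in\mathbb R^r_+$.*

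(c) *If finitely many real-valued convex functions on a convex set have a non-negative pointwise maximum, then some convex combination of them is non-negative on that set.*

## 3 Comparison of the dual problems

### 3.1 The four duals

For $\lambda>0$ and $u_i,v_i\in\mathbb R^n$, $i=1,\dots,m$, abbreviate
$$\sigma_i=f_i^*(u_i)+(-\mu_ih_i)^*(v_i),\qquad \pi=-\sum_i\lambda_i(u_i+v_i).$$
Each dual in [4] asks for the maximal elements of one of the following sets.

The set $D_\mu$ consists of the vectors $y\in\mathbb R^m$ of the form
$$y_i=-\sigma_i-(q_i^Tg)^*\Big(\frac{\pi}{m\lambda_i}\Big)+t_i,$$
where $q_i\in\mathbb R^k$, $\sum_i\lambda_iq_i\ge0$ and $\lambda^Tt=0$.

The Fenchel and Fenchel–Lagrange duals have the image sets
$$D_F=\{y:\lambda^Ty\le-\lambda^T\sigma-\chi_{\mathcal A}^*(\pi)\text{ for some }\lambda>0,\ u,\ v\},$$
$$D_{FL}=\{y:\lambda^Ty\le-\lambda^T\sigma-(q^Tg)^*(\pi)\text{ for some }\lambda>0,\ u,\ v,\ q\in\mathbb R^k_+\}.$$

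The image set $D_O$ of the Ohlendorf–Tammer dual consists of all $y$ such that, for some $\lambda>0$ and $p\in\mathbb R^n$,
$$\lambda^Ty=-\Big(-\sum_i\lambda_i\mu_ih_i\Big)^*_{\mathcal A}(-p)-\Big(\sum_i\lambda_if_i\Big)^*_{\mathcal A}(p).\tag{2}$$

The result to be improved reads as follows.

**Theorem 3.1** ([4]). *Under $(CQ)$, the sets $D_\mu$, $D_{FL}$, $D_F$ and $D_O$ have the same maximal elements for every $\mu\in\mathbb R^m_+$.*

### 3.2 Relations between the image sets

For $\lambda\in\mathbb R^m_+$ and $\alpha\in\mathbb R$, we call $q\in\mathbb R^k_+$ a *multiplier for* $(\lambda,\alpha)$ if
$$\lambda^T\Phi+q^Tg\ge\alpha\quad\text{on }C.$$

**Lemma 3.1.** *Let $\lambda>0$ and $q\geq0$. The inequality defining $D_{FL}$ holds for some $u,v$ if and only if $q$ is a multiplier for $(\lambda,\lambda^Ty)$.*

*Proof.* Necessity follows from Young's inequality. Conversely, Theorem 2.1(a) writes the constant $\lambda^Ty$ as $\sum_i\lambda_i(a_i+b_i)+c$ with affine functions $a_i\le f_i$, $b_i\le-\mu_ih_i$ and $c\le q^Tg$. Let $u_i,v_i$ be the slopes of $a_i,b_i$. Then $c$ has slope $\pi$. An affine minorant of $\varphi$ with slope $p$ has value at most $-\varphi^*(p)$ at the origin. Evaluating at the origin therefore gives the inequality. ∎

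Put $\Delta=\{y:\lambda^Ty\le\omega_{\mathcal A}(\lambda)\text{ for some }\lambda>0\}$. The next statement adapts arguments from [7] and [4].

**Theorem 3.2.** *One has*
$$D_\mu-\mathbb R^m_+=D_{FL}\subseteq D_F\subseteq\Delta=D_O-\mathbb R^m_+.$$
*If the numerators are real-valued, then $D_F=\Delta$.*

*Proof.* For $y\in D_\mu$, Young's inequality shows that $\sum_i\lambda_iq_i$ is a multiplier for $(\lambda,\lambda^Ty)$. Hence $D_\mu-\mathbb R^m_+\subseteq D_{FL}$.

Conversely, let $y\in D_{FL}$ with data $\lambda,u,v,q$, and put $q_i=q/(m\lambda_i)$. Then
$$(q_i^Tg)^*\Big(\frac{\pi}{m\lambda_i}\Big)=\frac{(q^Tg)^*(\pi)}{m\lambda_i}.$$
Varying $t$, we see that $D_\mu$ contains the hyperplane $\{y':\lambda^Ty'=-\lambda^T\sigma-(q^Tg)^*(\pi)\}$. This hyperplane contains a point $y'\ge y$.

The two inclusions in the middle follow from $q^Tg\le\chi_{\mathcal A}$ and Young's inequality.

With $H=\sum_i\lambda_i\mu_ih_i$, the right-hand side of (2) equals
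$$\inf_{x\in\mathcal A}\{p^Tx-H(x)\}+\inf_{x\in\mathcal A}\{\lambda^Tf(x)-p^Tx\}\le\omega_{\mathcal A}(\lambda).$$
If $\omega_{\mathcal A}(\lambda)$ is finite, Theorem 2.1(a) splits this constant into affine minorants of $\lambda^Tf+\chi_{\mathcal A}$ and of $-H$. Equality then holds when $p$ is the slope of the first minorant. Hence $D_O-\mathbb R^m_+=\Delta$.

For real-valued numerators, the proof of Lemma 3.1 applies with $\chi_{\mathcal A}$ in place of $q^Tg$ and yields $\Delta\subseteq D_F$. ∎

The following lemma translates multipliers into statements about the sets $\mathcal A_\ell$.

**Lemma 3.2.** *Let $\lambda\in\mathbb R^m_+$ and $\alpha\in\mathbb R$.*

(a) *If $q$ is a multiplier for $(\lambda,\alpha)$, there is $\ell\in\mathcal L$ with $\lambda^T\Phi+q^Tg^\ell\ge\alpha$ on $C$. In particular, $\omega_{\mathcal A_\ell}(\lambda)\ge\alpha$.*

(b) *If $\omega_{\mathcal A_\ell}(\lambda)\ge\alpha$ for some $\ell\in\mathcal L$, then $(\lambda,\alpha)$ has a multiplier.*

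*Proof.* Let $F$ equal $\lambda^T\Phi$ on $C$ and $+\infty$ elsewhere.

(a) By Theorem 2.1(a),
$$\alpha=a+\sum_{j\in J,\ q_j>0}q_j\ell_j$$
with affine functions $a\le F+\sum_{j\notin J}q_jg_j$ and $\ell_j\le g_j$. Choose the remaining minorants $\ell_j$ arbitrarily.

(b) Apply Theorem 2.1(b) to $F$ and $g^\ell$ at $x^0$, and use $g\ge g^\ell$. ∎

Let $T$ be the orthogonal projection onto the span of the slopes of all affine minorants of the $g_j$, $j\in J$. Each such minorant $a$ satisfies $a=a\circ T$. Taking suprema gives
$$g_j=g_j\circ T,\qquad j\in J.\tag{3}$$
Since finitely many of these slopes span the range of $T$, condition $(B)$ says precisely that $T(X)$ is bounded.

**Lemma 3.3.** *Assume $(B)$. If $\lambda\in\mathbb R^m_+$ and $\alpha<\omega_{\mathcal A}(\lambda)$, then $(\lambda,\alpha)$ has a multiplier. In particular, $\Delta-\operatorname{int}\mathbb R^m_+\subseteq D_{FL}$.*

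*Proof.* Put $F=\lambda^T\Phi$ on $C$. Call a sequence $x_\nu\in C$ *almost feasible* if $\limsup_\nu g_j(x_\nu)\le0$ for all $j$.

*Step 1.* Let $(x_\nu)$ be almost feasible with $Tx_\nu\to w$. We show that
$$w\in\operatorname{cl}T(X),\qquad \omega_{\mathcal A}(\lambda)\le\limsup_\nu F(x_\nu).\tag{4}$$
Let $V=\operatorname{aff}C-x^0$, and let $Q:T(V)\to V$ be a linear right inverse of $T|_V$. As $T(\operatorname{aff}C)$ is closed, $w-Tx_\nu\in T(V)$. For fixed $t\in(0,1)$ put
$$x^0_\nu=x^0+\frac{t}{1-t}\,Q(w-Tx_\nu),\qquad z_\nu=(1-t)x_\nu^0+tx_\nu.$$
The points $x^0_\nu$ tend to $x^0\in\operatorname{ri}C$ within $\operatorname{aff}C$. So $z_\nu\in C$ for large $\nu$, and $F(x^0_\nu)\to F(x^0)$. Moreover, $Tz_\nu=(1-t)Tx^0+tw$.

For $j\in J$, (3) gives first $g_j(w)\le0$ and then $g_j(z_\nu)\le0$. For $j\notin J$ we have $\limsup_\nu g_j(z_\nu)\le(1-t)g_j(x^0)<0$. Thus $z_\nu\in X$ for large $\nu$, and therefore
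$$(1-t)Tx^0+tw\in T(X),\qquad \omega_{\mathcal A}(\lambda)\le(1-t)F(x^0)+t\limsup_\nu F(x_\nu).$$
Letting $t\to1$ proves (4).

*Step 2.* For every almost feasible sequence, $(Tx_\nu)$ is bounded. Otherwise we may assume $\|T(x_\nu-x^0)\|\to\infty$. For any $\rho>0$, the points
$$x^0+\frac{\rho\,(x_\nu-x^0)}{\|T(x_\nu-x^0)\|}$$
form, for large $\nu$, an almost feasible sequence. Step 1, applied to a subsequence, yields a point of $\operatorname{cl}T(X)$ at distance $\rho$ from $Tx^0$. As $\rho$ is arbitrary, this contradicts $(B)$.

*Step 3.* By the first two steps, $(\alpha,0)$ is not in the closure of the convex set
$$\{(F(x),g(x)):x\in C\}+\mathbb R^{1+k}_+.$$
Separation gives $(q_0,q)\ge0$ and $\delta>0$ with $q_0F+q^Tg\ge q_0\alpha+\delta$ on $C$. Evaluating at $x^0$ shows that $q_0>0$. So $q/q_0$ is a multiplier. The last assertion follows from Lemma 3.1. ∎

### 3.3 Relations between the efficiency sets

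We begin with a description that needs nothing beyond $(RI)$.

**Theorem 3.3.** *For every $\mu\in\mathbb R^m_+$ one has $\operatorname{vmax}D_O=E(\mathcal A)$ and*
$$\operatorname{vmax}D_\mu=\operatorname{vmax}D_{FL}=\Big(\bigcap_{\ell\in\mathcal L}U(\mathcal A_\ell)\Big)\cap\Big(\bigcup_{\ell\in\mathcal L}E(\mathcal A_\ell)\Big).\tag{5}$$
*If the numerators are real-valued, then also $\operatorname{vmax}D_F=E(\mathcal A)$.*

*Proof.* By Theorem 3.2 it suffices to determine $\operatorname{vmax}\Delta$ and $\operatorname{vmax}D_{FL}$.

A point $y\in\Delta$ is maximal exactly when $\lambda^Ty\ge\omega_{\mathcal A}(\lambda)$ for all $\lambda>0$. Hence $E(\mathcal A)\subseteq\operatorname{vmax}\Delta$. Conversely, let $y\in\operatorname{vmax}\Delta$, so that $\lambda^Ty=\omega_{\mathcal A}(\lambda)$ for some $\lambda>0$. If $y\notin U(\mathcal A)$, then (1) gives $\lambda'\ge0$ with $\lambda'^Ty<\omega_{\mathcal A}(\lambda')$. Then $(\lambda+\lambda')^Ty<\omega_{\mathcal A}(\lambda+\lambda')$, a contradiction. Thus $y\in E(\mathcal A)$.

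Now let $y\in\operatorname{vmax}D_{FL}$, and let $q$ be a multiplier for $(\lambda,\lambda^Ty)$ with $\lambda>0$. Suppose $y\notin U(\mathcal A_\ell)$ for some $\ell$. By (1) and Lemma 3.2(b), there are $\lambda'\ge0$, $\delta>0$ and a multiplier $q'$ for $(\lambda',\lambda'^Ty+\delta)$. Then $q+q'$ is a multiplier for $(\lambda+\lambda',(\lambda+\lambda')^Ty+\delta)$, which contradicts maximality. So $y$ lies in every $U(\mathcal A_\ell)$. For the family $\ell$ given by Lemma 3.2(a), it follows that $y\in E(\mathcal A_\ell)$.

Conversely, let $y$ belong to the right-hand side of (5). Then $y\in D_{FL}$ by Lemmas 3.2(b) and 3.1. Suppose $y'\in D_{FL}$ with $y'\ge y$ and $y'\ne y$. Lemma 3.2(a) gives $\lambda>0$ and $\ell$ with $\omega_{\mathcal A_\ell}(\lambda)\ge\lambda^Ty'>\lambda^Ty$. This contradicts $y\in U(\mathcal A_\ell)$. ∎

The next lemma will reduce (5) to a single relaxation. It also shows that, under its hypotheses, $\widetilde{\mathcal A}$ does not depend on $x^0$.

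**Lemma 3.4.** *Assume $(B)$, and let $g_j$, $j\in J$, be differentiable. Then $\ell^0_j$ is the only affine minorant $a$ of $g_j$ with $\sup_Xa=0$.*

*Proof.* The function $\ell_j^0$ is non-positive on $X$ and zero at $x^0$, so it vanishes on $X$. Since $g_j$ and $\ell^0_j$ factor through $T$, both vanish on the compact set $\operatorname{cl}T(X)$. As $a=a\circ T$ and $\sup_Xa=0$, we have $a(w)=0$ at some point $w$ of this set. Thus $a$ and $\ell^0_j$ both support $g_j$ at $w$, and differentiability forces $a=\ell_j^0$. ∎

We come to the main result.

**Theorem 3.4.** *Assume $(RI)$ and $(B)$, and let $\mu\in\mathbb R^m_+$. Then*
$$\operatorname{vmax}D_\mu=\operatorname{vmax}D_{FL}\subseteq\operatorname{vmax}D_F\subseteq\operatorname{vmax}D_O=E(\mathcal A).\tag{6}$$
*If, in addition, the implicit equalities are differentiable, then*
$$\operatorname{vmax}D_{FL}=E(\mathcal A)\cap E(\widetilde{\mathcal A}),\tag{7}$$
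*and the four maximal sets coincide if and only if $E(\mathcal A)\subseteq E(\widetilde{\mathcal A})$.*

*Proof.* Let $D$ be $D_{FL}$ or $D_F$. If $y\in D$ is not maximal in $\Delta$, then $\lambda^Ty<\omega_{\mathcal A}(\lambda)$ for some $\lambda>0$. By Lemma 3.3, $y+\delta e\in D_{FL}\subseteq D$ for small $\delta>0$, so $y$ is not maximal in $D$. Since $D\subseteq\Delta$, we obtain $\operatorname{vmax}D=D\cap E(\mathcal A)$. Together with Theorems 3.2 and 3.3, this proves (6).

The inclusion "$\supseteq$" in (7) follows from (5), because $U(\mathcal A)\subseteq U(\mathcal A_\ell)$ for all $\ell$.

For the reverse inclusion let $y\in\operatorname{vmax}D_{FL}$. By (6), $y\in E(\mathcal A)$. Lemmas 3.1 and 3.2(a) give $\lambda>0$, $q\ge0$ and $\ell\in\mathcal L$ with
$$\lambda^T\Phi+q^Tg^\ell\ge\lambda^Ty\quad\text{on }C.\tag{8}$$
Thus $\omega_{\mathcal A}(\lambda)\ge\lambda^Ty$, and equality holds because $y\in U(\mathcal A)$. Choose $x_\nu\in X$ with $\lambda^T\Phi(x_\nu)\to\lambda^Ty$. All terms of $q^Tg^\ell(x_\nu)$ are non-positive, so by (8) each of them tends to zero.

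Hence $\sup_X\ell_j=0$ whenever $j\in J$ and $q_j>0$. By Lemma 3.4, $q^Tg^\ell=q^Tg^{\ell^0}$. Now (8) gives $\omega_{\widetilde{\mathcal A}}(\lambda)\ge\lambda^Ty$. Since $y\in U(\mathcal A)\subseteq U(\widetilde{\mathcal A})$, we conclude that $y\in E(\widetilde{\mathcal A})$.

The last assertion follows from (6) and (7). ∎

Under $(CQ)$ every implicit equality is affine. Then all hypotheses hold and $\widetilde{\mathcal A}=\mathcal A$, so Theorem 3.1 is a special case. The equality $\widetilde{\mathcal A}=\mathcal A$ can also hold without $(CQ)$, as for $g(x)=(\exp x-1,\ \exp(-x)-1)^T$. The next example shows that the criterion applies even when scalar strong duality fails for almost all weights.

**Example 3.1.** On $\mathbb R^2$ let
$$f=(x_1+x_2,\ x_1-x_2,\ 1-x_1)^T,\quad h=(2-x_1,\ 2-x_1,\ 1+x_1)^T,\quad g=(x_2^2,\ -x_1,\ x_1-1)^T.$$
Then $\mathcal A=[0,1]\times\{0\}$ and $\widetilde{\mathcal A}=[0,1]\times\mathbb R$. For $\lambda=(1+\mu_3,\ 1+\mu_3,\ 2+\mu_1+\mu_2)^T$ the function $\lambda^T\Phi$ is constant. Hence $E(\mathcal A)=\Phi(\mathcal A)\subseteq E(\widetilde{\mathcal A})$. For every $\mu\in\mathbb R^3_+$, all four maximal sets therefore equal the segment $\Phi(\mathcal A)$.

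Now take any $\lambda>0$ with $\lambda_1\ne\lambda_2$, and let $(\bar x_1,0)$ minimize $\lambda^T\Phi$ on $\mathcal A$. For every $q\ge0$,
$$(\lambda^T\Phi+q^Tg)(\bar x_1,x_2)\le\omega_{\mathcal A}(\lambda)+(\lambda_1-\lambda_2)x_2+q_1x_2^2.$$
The right-hand side is less than $\omega_{\mathcal A}(\lambda)$ for suitable $x_2$. So strong Fenchel–Lagrange duality fails for each of these scalarizations.

For analytic constraints the Fenchel dual admits a similar formula, also when the numerators take the value $+\infty$.

**Theorem 3.5.** *If $(RI)$ holds and all $g_j$ are real-analytic, then for every $\mu\in\mathbb R^m_+$*
$$\operatorname{vmax}D_F=E(\mathcal A)\cap E(\widetilde{\mathcal A}\cap\operatorname{aff}\mathcal A).$$

*Proof.* The constraints vanishing on $\mathcal A$ vanish on $\operatorname{aff}\mathcal A$. Replace them with finitely many affine inequalities describing $\operatorname{aff}\mathcal A$. The new system $\hat g$ still describes $\mathcal A$, and its non-affine members are negative on $\operatorname{ri}\mathcal A$.

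If $\chi_{\mathcal A}^*(\pi)$ is finite, Theorem 2.1(b) with $F(x)=-\pi^Tx$ gives $q\ge0$ with $(q^T\hat g)^*(\pi)\le\chi^*_{\mathcal A}(\pi)$. Together with Theorem 3.2, this shows that $D_F$ is the Fenchel–Lagrange image set of $\hat g$.

For the removed constraints we have $\ell_j^0\le g_j=0$ on $\operatorname{aff}\mathcal A$. Hence the linearized feasible set of $\hat g$ is $\widetilde{\mathcal A}\cap\operatorname{aff}\mathcal A$. By Lemma 2.1, formula (7) applies to $\hat g$ and gives the assertion. ∎

Both inclusions in (6) can be strict at the same time.

**Example 3.2.** Write $a_+=\max\{a,0\}$. On $\mathbb R^4$ let $g=(x_2^2,\ x_3^2-x_4)^T$, $h_1=h_2=1$, $\mu=0$, and
$$f_1=x_1,\qquad f_2=-3x_1+(x_1+x_2)_++(x_1+x_3-1)_++\chi_{\{x_4=0\}}.$$
Here $X=\mathbb R\times\{0\}^3$, $\widetilde{\mathcal A}=\{x_4\ge0\}$ and $\operatorname{aff}\mathcal A=\{x_2=0\}$. The sets $E(\mathcal A)$, $E(\widetilde{\mathcal A}\cap\operatorname{aff}\mathcal A)$ and $E(\widetilde{\mathcal A})$ are the graphs of
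$$-3t+t_++(t-1)_+,\qquad -3t+t_+,\qquad -3t,$$
respectively. So $\operatorname{vmax}D_O$ is the whole first graph, $\operatorname{vmax}D_F$ is its part with $t\le1$, and $\operatorname{vmax}D_{FL}$ is its part with $t\le0$.

Condition $(CQ)$ does not involve the denominators. In the setting of (7), and for real-valued numerators, we can identify the weakest hypothesis with this feature. If $\inf_{\mathcal A}\lambda^Tf=-\infty$ for all $\lambda>0$, all four image sets are empty for every $h$ and $\mu$. We exclude this trivial case.

**Theorem 3.6.** *Fix real-valued numerators with $\inf_{\mathcal A}\lambda^Tf>-\infty$ for some $\lambda>0$. Assume $(B)$, and let the implicit equalities be differentiable. Then the four maximal sets coincide for all admissible denominators and all $\mu\in\mathbb R^m_+$ if and only if $\widetilde{\mathcal A}=\mathcal A$.*

*Proof.* Sufficiency follows from Theorem 3.4.

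Let $z\in\widetilde{\mathcal A}\setminus\mathcal A$. Then $g_j(z)>0$ for some $j\in J$. The tangent of $g_j$ at $z$ is non-positive on $\mathcal A=X$, and it is bounded there by $(B)$. Adding a non-negative constant, we get an affine function $r$ and a number $\beta$ with
$$r(z)>0,\qquad \sup_{\mathcal A}r=0,\qquad r+\beta>0\ \text{ on }\mathcal A.$$
For $t>0$ take $h_i=t(r+\beta)$ for all $i$, and $\mu=e$. Up to a constant vector, which translates all sets concerned, $\Phi=f-t\,r\,e$.

Normalize $\lambda^Te=1$ and put $\alpha=\inf_{\mathcal A}\lambda^Tf$. Then $\lambda^Ty\ge\alpha$ on $U(\mathcal A)$. Independently of $t$, fix $\eta$ with $0<\eta<r(z)\min_i\lambda_i$ and a point $\bar x\in\mathcal A$ with $r(\bar x)\ge-\eta$.

Minimize $\sum_i\exp(y_i-\Phi_i(\bar x))$ over $y\in U(\mathcal A)$. The sublevel set at height $m$ is non-empty and closed. Its points satisfy $\lambda^Ty\ge\alpha$ and
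$$y\le b:=\Phi(\bar x)+(\log m)e,$$
so it is compact. Hence a minimizer $y$ exists. The gradient at $y$ is a positive vector supporting $U(\mathcal A)$, so $y\in E(\mathcal A)$.

From $\lambda_i(b_i-y_i)\le\lambda^Tb-\alpha$ and $b_i\ge f_i(\bar x)$ we obtain
$$y_i\ge f_i(\bar x)-\frac{\lambda^Tf(\bar x)+\log m-\alpha+t\eta}{\lambda_i}.$$
For large $t$, this exceeds $\Phi_i(z)=f_i(z)-t\,r(z)$ for every $i$. Then $y\notin E(\widetilde{\mathcal A})$, and the four sets do not coincide. ∎

None of the hypotheses of (7) can be omitted.

**Example 3.3.** Let $m=1$, $h_1=1$ and $\mu=0$.

(a) *Condition $(B)$.* Let $\theta$ be a convex $C^\infty$ function which is zero on $(-\infty,0]$ and positive elsewhere. On $\mathbb R^2$ put
$$f_1=\exp(-x_2),\qquad g_1=-x_1,\qquad g_2=\int_0^1\theta\big(x_2-\tau(x_1+1)\big)\,d\tau.$$
Then $\mathcal A=\{x_1\ge0,\ x_2\le0\}$ and $\operatorname{vmax}D_O=\{1\}$. For fixed $x_2$ we have $g_2\to0$ as $x_1\to\infty$. Hence $\inf(f_1+q^Tg)\le0$ for all $q\ge0$, with equality for $q=0$. So $\operatorname{vmax}D_{FL}=\{0\}$, and even (6) fails, although all data are $C^\infty$.

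(b) *Differentiability.* On $\mathbb R^2$ let $g=\|x\|-x_1+\|x\|^2$, so that $\mathcal A=\{0\}$, and let $f_1=\delta x_1+x_2$ with $\delta\ge0$. The inequality $f_1+qg\ge0$ holds on $\mathbb R^2$ exactly when $(q-\delta)^2+1\le q^2$. Thus $0\in\operatorname{vmax}D_{FL}$ for $\delta>0$, but not for $\delta=0$. For any fixed $S\supseteq\mathcal A$, however, $0\in E(S)$ means $f_1\ge0$ on $S$, which is a closed condition in $\delta$. So no set depending only on the constraints can play the role of $\widetilde{\mathcal A}$.

(c) *Condition $(RI)$.* On $\mathbb R$ let $g(x)=x$, and let $f_1(x)=-\sqrt x$ with domain $[0,\infty)$. Then $\widetilde{\mathcal A}=\mathcal A$ and $E(\mathcal A)=\{0\}$. But $0\notin D_{FL}$, since $qx-\sqrt x<0$ for small $x>0$.

### 3.4 Polynomial constraints

Under $(B)$, Lemma 3.3 shows that $y-\varepsilon e\in D_{FL}$ for all $y\in\operatorname{vmax}D_O$ and $\varepsilon>0$, even when $y$ itself is lost. For polynomial constraints we now estimate the multipliers involved. Below, $c$ denotes a positive constant that may change from line to line.

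**Lemma 3.5.** *Let $p_1,\dots,p_r$ be convex polynomials of degree at most $d\ge2$ on a Euclidean space $W$. Suppose that they vanish at $0$ and that $0$ is the only solution of $p\le0$. Let $s$ be the smaller of $\dim W$ and the number of non-affine $p_j$, and put $\gamma=\max\{0,p_1,\dots,p_r\}$. Then*
$$\|w\|\le c\big(\gamma(w)^{1/d^s}+\gamma(w)\big)\qquad\text{for all }w\in W.$$

*Proof.* For $\|w\|\ge1$, convexity gives $\gamma(w)\ge\|w\|\,\gamma(w/\|w\|)\ge\|w\|/c$. It remains to show $\|w\|\le c\gamma(w)^{1/d^s}$ on the unit ball, where $\gamma$ is bounded and Lipschitz.

We use induction on $\dim W$, the case $\dim W=0$ being trivial. Discard the zero polynomials. The remaining ones cannot all be negative at one point, since the solution set has empty interior. By Theorem 2.1(c), some convex combination $G=\sum_jq_jp_j$ satisfies $0\le G\le\gamma$.

Suppose first that $G\not\equiv0$. Its zero set $W'$ is convex and contains $0$. As $G$ is a polynomial, $W'$ is a proper subspace. Affine minorants of $G$ are bounded above on $W'$, so they, and hence $G$, are constant along $W'$.

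For a unit vector $u\perp W'$, the polynomial $\tau\mapsto G(\tau u)$ is non-negative and non-decreasing on $[0,\infty)$. Lagrange interpolation at the nodes $it/d$, $i=0,\dots,d$, gives
$$G(u)\le(d+1)(d/t)^d\,G(tu),\qquad 0<t\le1.$$
By compactness, $G(u)$ is bounded away from zero. So the projection $w'$ of $w$ onto $W'$ satisfies $\|w-w'\|\le c\gamma(w)^{1/d}$, and hence $\gamma(w')\le c\gamma(w)^{1/d}$.

All $p_j$ with $q_j>0$ are affine on $W'$, since they are convex and their weighted sum vanishes there. At least one of them is not affine on $W$. So the restricted system has parameter at most $s-1$. By induction,
$$\|w'\|\le c\gamma(w')^{1/d^{s-1}}\le c\gamma(w)^{1/d^s},$$
and the estimate follows.

If $G\equiv0$, choose $j$ with $q_j>0$. Then $p_j$ is linear and non-zero, and $|p_j|\le\gamma/q_j$. Projecting onto $W'=\ker p_j$ gives $\|w-w'\|\le c\gamma(w)$ and $\gamma(w')\le c\gamma(w)$. The restricted system has parameter at most $s$, and induction applies again. ∎

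**Theorem 3.7.** *Assume $(RI)$, and let the implicit equalities be polynomials of degree at most $d\ge2$. Let $s$ be the smaller of $\dim C-\dim X$ and the number of non-affine implicit equalities. Then for each $\mu\in\mathbb R^m_+$ and $y\in\operatorname{vmax}D_O$ there are $\lambda>0$ with $\lambda^Te=1$ and $c>0$ such that, for every $\varepsilon\in(0,1]$, the point $y-\varepsilon e$ belongs to $D_{FL}$ with weight $\lambda$ and a multiplier $q$ satisfying*
$$\|q\|\le c\,\varepsilon^{1-d^s}.$$

*Proof.* By Theorem 3.3, choose a normalized $\lambda>0$ with $\lambda^Ty=\omega_{\mathcal A}(\lambda)$. After a translation, $x^0=0$. Write $\operatorname{aff}C=M\oplus W$ orthogonally, where $M=\operatorname{aff}X$.

The implicit equalities vanish on $M$. Hence they are constant along $M$, and
$$X=\{x\in C\cap M:g_j(x)\le0,\ j\notin J\}.$$
Describe $M$ by pairs of opposite linear inequalities. Theorem 2.1(b) then gives $q_j\ge0$ for $j\notin J$ and a linear function $r$ vanishing on $M$ such that
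$$G:=\lambda^T\Phi+\sum_{j\notin J}q_jg_j-\lambda^Ty\ge-r\quad\text{on }C.$$

If $w\in W$ satisfies $g_j(w)\le0$ for all $j\in J$, then $tw\in X\subseteq M$ for small $t>0$, so $w=0$. Put $N=d^s$ and $\gamma=\max\{0,\ g_j:j\in J\}$. Lemma 3.5 yields
$$r\le c(\gamma^{1/N}+\gamma)\quad\text{on }\operatorname{aff}C.$$
For $\eta>0$ one has $\gamma^{1/N}\le\eta+\eta^{1-N}\gamma$. Taking $\eta=\varepsilon/c$, we get
$$G+\varepsilon+R\gamma\ge0\quad\text{on }C,\qquad R=O(\varepsilon^{1-N}).$$
Apply Theorem 2.1(c) to the functions $G+\varepsilon$ and $G+\varepsilon+Rg_j$, $j\in J$. It provides $q_j\ge0$, $j\in J$, with sum at most $R$, such that $q$ is a multiplier for $(\lambda,\lambda^Ty-\varepsilon)$. Lemma 3.1 completes the proof. ∎

A chain of inequalities familiar from the theory of error bounds (cf. [2]) shows that the exponent cannot be improved for any even $d$ and $s\ge1$.

**Example 3.4.** On $\mathbb R^s$ let $g_1=x_1^d$ and $g_j=x_j^d-x_{j-1}$ for $j=2,\dots,s$. Let $f_i=-x_s$, $h_i=1$ and $\mu=0$. Then $\mathcal A=\{0\}$ and $\operatorname{vmax}D_O=\{0\}$.

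Let $q$ be a multiplier for $(\lambda,-\varepsilon)$, where $\lambda^Te=1$. Evaluating at $x=(t^{d^{s-1}},\dots,t^d,t)^T$ gives $-t+q_1t^{d^s}\ge-\varepsilon$. For $t=2\varepsilon$ this yields
$$q_1\ge2^{-d^s}\varepsilon^{1-d^s}.$$

To sum up, suppose that $(RI)$ holds and the constraints are analytic, for instance polynomial. Then for every $\mu\in\mathbb R^m_+$ the four maximal sets are
$$\operatorname{vmax}D_\mu=\operatorname{vmax}D_{FL}=E(\mathcal A)\cap E(\widetilde{\mathcal A}),$$
$$\operatorname{vmax}D_F=E(\mathcal A)\cap E(\widetilde{\mathcal A}\cap\operatorname{aff}\mathcal A),\qquad \operatorname{vmax}D_O=E(\mathcal A).$$
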